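\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\src}{\mathsf s}
\newcommand{\snk}{\mathsf t}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\supp}{supp}
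\DeclareMathOperator{\capa}{cap}

\begin{document}

\title[Edge estimates for random tensor networks]{Quantitative edge estimates for Gaussian random tensor networks with unequal bond dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest eigenvalue $\lambda_{\max}$ of the reduced state of a \emph{random tensor network} with independent complex Gaussian tensors on a fixed connected graph. The bond dimensions may vary from edge to edge. Let $D$ be the smallest one, let $d$ be the dimension of a minimal cut, and assume that $\log d$ is at most a small multiple of $D$. A \emph{maximal flow} determines a partial order and an explicit product of partially commuting circular elements, whose squared norm we call $L$. We prove that $d\lambda_{\max}=L+O(\delta+(\log d/D)^{2/3})$ with probability at least $1-1/d$, where $\delta\le D^{-1/2}$ accounts for the cuts that do not respect the order. In general, the term $\delta$ cannot be removed and the exponent $2/3$ cannot be increased. For equal bond dimensions and even vertex degrees the error is $O((\log D/D)^{2/3})$, the Tracy--Widom scale up to a logarithm. The closest earlier result, due to Xu, Fu, Qiao and Tao, is convergence in probability for equal bond dimensions. When $\log d=o(D)$, we also extend the entropy formula of Fitter, Loulidi and Nechita to unequal bond dimensions, uniformly over R\'enyi orders in $[q_0,\infty]$ for any $q_0>0$.
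\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the AdS/CFT correspondence, the Ryu--Takayanagi formula \cite{RT} expresses the entanglement entropy of a boundary region through the area of a minimal surface. Random tensor networks were proposed in \cite{Hayden} as a model in which such a formula can be proved, with a minimal cut of a graph in place of the surface. When several cuts compete, the entanglement spectrum is no longer flat and the entropies acquire finite corrections.

These corrections have been studied mostly through moments of fixed order. Hastings \cite{Hastings} proved that the rescaled spectrum has a limiting distribution, and the case of two competing cuts with general link states was treated in \cite{CLPWW}. Fitter, Loulidi and Nechita \cite{FLN} extracted a partial order from a maximal flow. For a common bond dimension $D\to\infty$, they expressed the corrections to the integer R\'enyi entropies and to the von Neumann entropy through a measure $\mu_{G_{A|B}}$, which they computed for series-parallel orders. Hu and Nechita \cite{HN} showed that the order does not depend on the flow and that the moments count order-preserving maps into non-crossing partitions. They also allowed bond dimensions proportional to fixed powers of one parameter.

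Moments of fixed order do not locate the largest eigenvalue, which gives the min-entropy. The strongest result on it that we know is due to Xu, Fu, Qiao and Tao \cite[Theorem 10.3]{XFQT}. For equal bond dimensions, they prove that the rescaled largest eigenvalue converges in probability to the right edge of $\mu_{G_{A|B}}$. Their proof compares the network with a Gaussian circuit and uses the strong convergence of tensor GUE matrices \cite{CGVvH}. They also find the sharp deviation scale for networks that are approximate isometries \cite[Theorem 9.3]{XFQT}.

In this work we replace convergence in probability by a two-sided non-asymptotic estimate, and we drop the assumption of equal bond dimensions. The estimate is uniform in all the dimensions, provided that the minimal cut dimension is at most exponential in a small multiple of the smallest bond dimension $D$. Apart from an explicit term coming from non-minimal cuts, the error has the Tracy--Widom exponent $2/3$. For comparison, the rate proved in \cite{CGVvH} for polynomials in $N\times N$ GUE matrices is $(\log N/N)^{1/2}$, and $N^{-2/3}$ is described there as the expected rate.

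The proof does not use any strong convergence theorem, but it borrows several ideas. We represent Gaussian variables on a bosonic Fock space, a route to matrix norm bounds developed in \cite{BKNPW}; approximate Toeplitz relations between creation operators are used in \cite{Shl26,CC}. We compare the resulting operator with its limit through the Poisson kernel of Popescu \cite{Popescu}, in the partially commuting form studied by Li \cite{Li17,Li25}. The main new step is to verify the positivity condition that this kernel needs, at a cost linear in the number of particles. Chebyshev polynomials, a classical tool at the spectral edge (see e.g.\ \cite{FS}), then give the upper bound. The lower bound comes from Ehrhard's inequality \cite{Ehrhard}. Its use for lower deviations of convex functions is due to Paouris and Valettas \cite{PV} (see also \cite{Chen}), and we adapt it to functions that are convex in each tensor separately.

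Section \ref{sec:main} states the results. Section \ref{sec:rtn} sets up the model and builds the partial order, and Section \ref{sec:moments} computes the moments. In Section \ref{sec:limit} we describe the limiting measure for an arbitrary order. Section \ref{sec:high} contains the upper bound on the norm, and Section \ref{sec:examples} gives examples. The lower bound and the entropy estimates are proved in Section \ref{sec:normalized}.

\section{Main results}\label{sec:main}

Our results can be summarized informally as follows.

\begin{tcolorbox}
Fix a connected graph. Let $D$ be the smallest bond dimension and $d$ the minimal cut dimension, with $\log d\ll D$. With high probability, the min-entropy of the Gaussian tensor network consists of:
\begin{itemize}
\item the leading term $\log d$;
\item a finite correction $-\log L$, given by the norm of an explicit operator;
\item an error $O(\delta+(\log d/D)^{2/3})$, where $\delta\le D^{-1/2}$ is read from the cuts.
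\end{itemize}
\end{tcolorbox}

Let $G$ be a finite connected graph with vertex set $V$. Parallel edges are allowed and loops are not. Its half-edges are divided into two non-empty sets $A$ and $B$. The network $G_{A|B}$ is obtained by attaching $B$ to a source $\src$ and $A$ to a sink $\snk$, and $E$ denotes its set of edges. Each $e\in E$ has a bond dimension $D_e\ge2$. A \emph{cut} is a set $S\subseteq V$, and $\partial S$ is the set of edges with exactly one end in $S\cup\{\src\}$. We put
\[
D:=\min_{e\in E}D_e,\qquad d(S):=\prod_{e\in\partial S}D_e,\qquad d:=\min_{S\subseteq V}d(S).
\]
Note that $d\ge D$. We place independent standard complex Gaussian tensors at the vertices and contract them along the edges of $G$. We write $\rho_A$ for the reduced state on $A$, normalized to have trace one. Throughout, $C,C_1,C_2,\dots$ are positive constants that depend only on $G$, and $C$ may change from line to line.

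\medskip
\noindent\textbf{Maximal flow.} With unequal dimensions, cuts can be nearly minimal without being minimal. We therefore need a flexible version of the partial order of \cite{FLN,HN}.

\begin{definition}\label{def:ordering}
An \emph{ordering} of $G_{A|B}$ is a partition of its vertices into connected classes, together with an acyclic orientation of the quotient graph. We require that $[\src]\neq[\snk]$, that $[\src]$ be the only class with no incoming edge, and that $[\snk]$ be the only class with no outgoing edge.

The other classes are called \emph{clusters}. They form a poset $P$, in which $p\preceq q$ if a directed path leads from $p$ to $q$. For a down-set $I\subseteq P$, let $S_I$ be the union of $[\src]\setminus\{\src\}$ and the clusters in $I$. The cuts $S_I$ are called \emph{ordered}. We put
\[
d_I:=d(S_I),\qquad \delta:=\max\big\{\sqrt{d/d(S)}\;:\;S\text{ is not ordered}\big\},
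\]
with $\delta=0$ if all cuts are ordered. We also require that $\delta<1$.
\end{definition}

Proposition \ref{prop:flow} shows that, \emph{for all bond dimensions, a maximal flow gives an ordering with $\delta\le D^{-1/2}$.} For equal bond dimensions one can take the \emph{min-cut ordering}, whose ordered cuts are exactly the minimal cuts. This is the order used in \cite{FLN,HN}.

\medskip
\noindent\textbf{Moments and free probability.} Let $|\alpha|$ be the Cayley length of $\alpha\in\mathcal S_n$, and write $\alpha\le\alpha'$ if $|\alpha|+|\alpha^{-1}\alpha'|=|\alpha'|$. Let $\gamma=(n\ \cdots\ 2\ 1)$, and identify the non-crossing partitions $\NC(n)$ with $\{\alpha:\alpha\le\gamma\}$. For $n\ge1$, define
\begin{equation}\label{eq:mn}
m_n:=\sum_{\substack{\alpha:P\to\NC(n)\\ \text{order-preserving}}}\ \prod_{k=1}^{n-1}\frac{d}{d_{\{p\,:\,|\alpha_p|<k\}}}.
\end{equation}

To each cluster $p$ we associate two letters $p$ and $\bar p$. Two letters are \emph{independent} if their clusters are distinct and are not joined by an edge. Let $\M$ be the monoid of words in which independent letters commute, and let $\one$ be the empty word. On $\ell^2(\M)$ we have the isometries $\ell_w\ket{w'}=\ket{ww'}$. List the clusters as $p_1,\dots,p_{|P|}$ along a linear extension of $\preceq$, and set
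\begin{equation}\label{eq:x}
\omega_p:=\left(\frac{\prod_{e\text{ into }p}D_e}{\prod_{e\text{ out of }p}D_e}\right)^{1/2},\qquad
c_p:=\ell_p+\omega_p\ell_{\bar p}^*,\qquad
x:=\sqrt{\frac d{d_\varnothing}}\;c_{p_{|P|}}\cdots c_{p_1}.
\end{equation}
The $c_p$ are generalized circular elements \cite{Shl97}, with the mixture of classical and free independence of \cite{Mlot}. They are ordinary circular elements when $\omega_p=1$.

\begin{mainthm}\label{thm:A}
For every ordering, the numbers $m_n$ are the moments of a compactly supported probability measure $\mu$ on $[0,\infty)$, and
\[
m_n=\frac{d_P}{d}\,\bra\one(xx^*)^n\ket\one\qquad(n\ge1).
\]
The edge $L:=\max\supp\mu$ equals $\|x\|^2$. For all $n\ge1$ we have $m_n\le L^{n-1}$ and $L^n\le(n+1)^{4|P|}m_n$. Moreover,
\[
1\le\sum_I\frac d{d_I}\le L\le\Big(\sum_I\sqrt{\frac d{d_I}}\Big)^2\le4^{|V|},
\]
where the sums run over the down-sets of $P$.
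\end{mainthm}

For equal bond dimensions and the min-cut ordering, $\mu$ is the measure $\mu_{G_{A|B}}$ of \cite{FLN}, and no series-parallel assumption is made. In that case the link with graph products already underlies \cite{XFQT}, through the matrix models of \cite{ChCo,CGVvH}. What we need from Theorem \ref{thm:A} is that $m_n$ and $L^n$ agree up to a polynomial factor, uniformly in the dimensions.

\medskip
\noindent\textbf{The largest eigenvalue.} The following is our main result.

\begin{mainthm}\label{thm:B}
There is a constant $C$, depending only on $G$, with the following property. For all bond dimensions, every ordering and every $\beta$ with $\log d\le\beta\le D/C$,
\[
\Prob\left(\big|d\,\lambda_{\max}(\rho_A)-L\big|>C\Big(\delta+\Big(\frac\beta D\Big)^{2/3}\Big)\right)\le e^{-\beta}.
\]
\end{mainthm}

Suppose that all bond dimensions equal $D$, so that $d=D^F$ with $F=\operatorname{maxflow}(G_{A|B})$. For large $D$, with probability at least $1-D^{-F}$,
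\[
D^F\lambda_{\max}(\rho_A)=\max\supp\mu_{G_{A|B}}+
\begin{cases}
O(D^{-1/2})&\text{for every }G,\\
O\big((\log D/D)^{2/3}\big)&\text{if no cut has exactly }F+1\text{ edges}.
\end{cases}
\]
The second case applies whenever all vertex degrees, counting half-edges, are even, since all cut sizes then have the same parity. Section \ref{sec:examples} shows that neither exponent can be improved in general.

\medskip
\noindent\textbf{Entanglement.} Let $S_q(\rho)=\frac1{1-q}\log\Tr\rho^q$, with the von Neumann entropy at $q=1$ and $S_\infty(\rho)=-\log\lambda_{\max}(\rho)$. For a compactly supported probability measure $\nu$ on $[0,\infty)$ with mean one, put
\[
h_q(\nu):=\frac1{q-1}\log\int t^q\,\mathrm d\nu,\qquad
h_1(\nu):=\int t\log t\,\mathrm d\nu,\qquad
h_\infty(\nu):=\log\max\supp\nu.
\]

\begin{mainthm}\label{thm:C}
For every ordering, if $\log d\le D/C$, then
\[
\E\,\big|S_\infty(\rho_A)-\log d+\log L\big|\le C\Big(\delta+\Big(\frac{\log d}D\Big)^{2/3}\Big).
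\]
Fix $G$ and $q_0>0$. Along any sequence of bond dimensions and orderings with $\delta\to0$ and $(\log d)/D\to0$,
\[
\E\sup_{q_0\le q\le\infty}\big|S_q(\rho_A)-\log d+h_q(\mu)\big|\longrightarrow0.
\]
\end{mainthm}

For equal bond dimensions and a fixed integer $q$, the last statement gives the formula of \cite[Theorem C]{FLN}, here for the exactly normalized state.

\section{Random tensor networks}\label{sec:rtn}

This section describes the state as a random matrix, constructs orderings, and removes the parts of the graph that play no role.

\subsection{The model}

Let $\mathbf i=(i_e)_{e\in E}$ with $1\le i_e\le D_e$. We write $\mathbf i_v$, $\mathbf i_A$ and $\mathbf i_B$ for its restrictions to the edges at $v$, to $A$ and to $B$. Given independent standard complex Gaussian variables $g_v(\mathbf i_v)$, define
\begin{equation}\label{eq:X}
X:=\Big(\frac d{\prod_eD_e}\Big)^{1/2}\sum_{\mathbf i}\ \prod_{v\in V}g_v(\mathbf i_v)\ \ket{\mathbf i_A}\bra{\mathbf i_B},\qquad Z:=\frac1d\Tr XX^*.
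\end{equation}
Then $\E Z=1$ and $d\rho_A=XX^*/Z$, so that $d\lambda_{\max}(\rho_A)=\|X\|^2/Z$. The matrix $X$ factors through $\bigotimes_{e\in\partial S}\C^{D_e}$ for every cut $S$. Hence its rank is at most $d$.

\subsection{Orderings from a maximal flow}

The next statement is a version with a threshold of the description of minimal cuts by Picard and Queyranne \cite{PQ}.

\begin{proposition}\label{prop:flow}
For all bond dimensions there is an ordering with $\delta\le D^{-1/2}$. If the bond dimensions are equal, it can be chosen so that the ordered cuts are exactly the minimal cuts.
\end{proposition}

\begin{proof}
Take a maximal flow for the capacities $\capa(e)=\log D_e$. Its value is $\log d$. The \emph{residual capacity} of $e$ in a given direction is $\capa(e)$ minus the signed flow in that direction. For any cut, $\log d(S)-\log d$ is the sum of the residual capacities of the edges of $\partial S$, taken in the direction leaving $S\cup\{\src\}$.

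Draw an arc along $e$ in each direction whose residual capacity is at least $\log D$. The two residual capacities of $e$ add up to $2\log D_e$, so each edge carries at least one arc. Let the classes be the strongly connected components of this directed graph. As the flow is maximal, no path of arcs leads from $\src$ to $\snk$, and so $[\src]\ne[\snk]$.

An edge between two classes carries exactly one arc, and we orient it against that arc. This orientation is acyclic. The flow along an oriented edge exceeds $\log D_e-\log D\ge0$. A class with no incoming edge therefore has positive net outflow and must contain $\src$. In the same way, a class with no outgoing edge contains $\snk$.

If $S$ is not ordered, then $S\cup\{\src\}$ splits a class or is entered by an oriented edge. In both cases an arc leaves $S\cup\{\src\}$, and so $d(S)\ge Dd$.

For equal bond dimensions, take a flow made of edge-disjoint paths. All residual capacities lie in $\{0,\log D,2\log D\}$. No arc leaves an ordered cut, so every ordered cut is minimal.
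\end{proof}

\subsection{Removing dangling parts}

\begin{lemma}\label{lem:dangling}
In proving Theorems \ref{thm:B} and \ref{thm:C}, we may assume that
\begin{equation}\label{eq:two}
\text{at least two edges of $G_{A|B}$ leave every non-empty set $U\subseteq V$.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a single edge leaves $U$. Since $G$ is connected and has at least two half-edges, this edge joins $U$ to a vertex $v\in V\setminus U$. Contracting the tensors in $U$ gives a vector $y$ on this edge. It is almost surely non-zero and is independent of the other tensors. Given $y$, the tensor $\sum_iy_ig_v(i,\cdot)$ is $\|y\|$ times a standard Gaussian tensor. So deleting $U$ does not change the law of $\rho_A$.

Every oriented edge lies on a directed path from $[\src]$ to $[\snk]$. Such a path lifts to a simple path from $\src$ to $\snk$, which cannot enter $U$. Hence no oriented edge meets $U$, and $U$ lies in the class of $v$. The ordering therefore restricts to the smaller network, with the same $P$, $d$, $d_I$ and $x$. The number $\delta$ does not increase and $D$ does not decrease. We repeat the deletion until \eqref{eq:two} holds.
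\end{proof}

\section{Moment computation}\label{sec:moments}

We compare the moments of $XX^*$ with the numbers \eqref{eq:mn}. The identification of the leading terms follows \cite{FLN,HN}. A decomposition into layers of cuts, similar to the one below, is used in \cite{XFQT}.

\begin{proposition}\label{prop:moments}
For every ordering and every $n\ge1$,
\[
m_n\le\frac1d\,\E\Tr(XX^*)^n\le m_n+(n!)^{|V|}\max(\delta^2,D^{-2}).
\]
\end{proposition}

\begin{proof}
Put $\alpha_\src=\id$ and $\alpha_\snk=\gamma$. Wick's formula gives
\[
\frac1d\,\E\Tr(XX^*)^n=\sum_{\alpha\in\mathcal S_n^V}d^{\,n-1}\prod_{e=vv'\in E}D_e^{-|\alpha_v^{-1}\alpha_{v'}|}.
\]
For $1\le k\le n-1$, let $S_k=\{v\in V:|\alpha_v|<k\}$. An edge $e=vv'$ lies in $\partial S_k$ for exactly $\big||\alpha_v|-|\alpha_{v'}|\big|$ values of $k$. The term indexed by $\alpha$ is thus
\[
\prod_{k=1}^{n-1}\frac d{d(S_k)}\ \prod_{e\in E}D_e^{-\operatorname{def}(e)},\qquad
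\operatorname{def}(e):=|\alpha_v^{-1}\alpha_{v'}|-\big||\alpha_v|-|\alpha_{v'}|\big|.
\]
The defect $\operatorname{def}(e)$ is a non-negative even integer. It vanishes exactly when $\alpha_v$ and $\alpha_{v'}$ are comparable. If some defect is positive or some $S_k$ is not ordered, the term is at most $\max(\delta^2,D^{-2})$.

In the remaining terms, $|\alpha_v|$ is constant on classes and non-decreasing along oriented edges. Comparable permutations of equal length coincide, and the classes are connected. So $\alpha$ itself is constant on classes and non-decreasing along oriented edges. Every cluster has a directed path to $[\snk]$, which gives $\alpha_p\le\gamma$. Thus $\alpha$ is an order-preserving map $P\to\NC(n)$. Conversely, each such map has zero defects and ordered layers. These terms add up to $m_n$.
\end{proof}

\section{The limiting measure for a general partial order}\label{sec:limit}

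In this section we prove Theorem \ref{thm:A}. The elementary facts (M1)--(M4) about $\M$ that we use are collected in Appendix \ref{app}.

\subsection{Wick products}

Put $\bar{\bar p}=p$ and $\omega_{\bar p}=1/\omega_p$, and define $c_u=\ell_u+\omega_u\ell_{\bar u}^*$ for every letter $u$. Then $c_p^*=\omega_pc_{\bar p}$. For a word $w$, let $\omega_w$ be the product of the weights of its letters. Let $\overline w$ be the word obtained by reversing $w$ and exchanging each $u$ with $\bar u$. Define
\[
\Psi(w):=\sum_{w=w'w''}\omega_{w''}\,\ell_{w'}\ell^*_{\overline{w''}},
\]
where the sum runs over the factorizations in $\M$. Note that $\Psi(w)\ket\one=\ket w$.

\begin{lemma}\label{lem:wick}
We have $c_u\Psi(w)=\Psi(uw)+\omega_u\Psi(w_1)$ if $w=\bar uw_1$, and $c_u\Psi(w)=\Psi(uw)$ if $\bar u$ is not a first letter of $w$.
\end{lemma}

\begin{proof}
By (M2), a factorization of $uw$ is of exactly one of two types. The first is $(uw')w''$ with $w=w'w''$. The second is $w'(uw'')$ with $w=w'w''$ and $u$ independent of all letters of $w'$. The first type contributes $\ell_u\Psi(w)$ to $\Psi(uw)$.

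Again by (M2), $\ell_{\bar u}^*\ell_{w'}$ equals $\ell_{w'}\ell_{\bar u}^*$ if $u$ is independent of all letters of $w'$. It equals $\ell_{w_1'}$ if $w'=\bar uw_1'$, and it vanishes otherwise. In $\omega_u\ell^*_{\bar u}\Psi(w)$, the first case produces the terms of $\Psi(uw)$ of the second type. The second case produces $\omega_u\Psi(w_1)$.
\end{proof}

For $J\subseteq P$, let $w_J$ be the subword of $p_{|P|}\cdots p_1$ formed by the clusters in $J$. The factorizations of $w_P$ are the products $w_{P\setminus I}w_I$ with $I$ a down-set, and $\omega_{w_I}^2=d_\varnothing/d_I$. Lemma \ref{lem:wick} therefore gives
\begin{equation}\label{eq:xcuts}
x=\sqrt{\frac d{d_\varnothing}}\,\Psi(w_P)=\sum_I\sqrt{\frac d{d_I}}\ \ell_{w_{P\setminus I}}\,\ell^*_{\overline{w_I}}.
\end{equation}

\subsection{Moments and norm of the limiting operator}

\begin{lemma}\label{lem:vacuum}
For $n\ge1$, we have $\bra\one(xx^*)^n\ket\one=(d/d_P)\,m_n$.
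\end{lemma}

\begin{proof}
Expand each $c_p$ and $c_p^*$ into its creation and annihilation parts, and read the product from right to left. By (M2), each projection $\pi_e$ of the current word behaves as a stack. A term has non-zero expectation exactly when its creations and annihilations are correctly bracketed in every stack.

Such terms correspond bijectively to the pairings that match each $c_p$ with a $c_p^*$ and whose restrictions to one cluster, or to two adjacent clusters, are non-crossing. The right end of each pair is the one that creates. A pair has weight $\omega_p^2$ if $c_p$ stands to the left of $c_p^*$, and weight $1$ otherwise.

Say that $c_p$ in the $i$-th factor $xx^*$ is matched with $c_p^*$ in the $\alpha_p(i)$-th factor. By Euler's formula, a pairing of $2r$ points on a circle is non-crossing exactly when it has $r+1$ faces. Write $\#$ for the number of cycles. The restriction to $p$ has $\#\alpha_p+\#(\alpha_p^{-1}\gamma)$ faces, so it is non-crossing exactly when $\alpha_p\le\gamma$. For an edge $p\to q$, the restriction to $\{p,q\}$ has $\#\alpha_p+\#(\alpha_p^{-1}\alpha_q)+\#(\alpha_q^{-1}\gamma)$ faces. It is non-crossing exactly when $\alpha_p\le\alpha_q\le\gamma$.

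The admissible pairings are thus the order-preserving maps $P\to\NC(n)$. Each cycle of $\alpha_p\le\gamma$ contains exactly one $i$ with $\alpha_p(i)\ge i$. Hence
\[
\bra\one(xx^*)^n\ket\one=\Big(\frac d{d_\varnothing}\Big)^n\sum_\alpha\prod_p\omega_p^{2(n-|\alpha_p|)}=\Big(\frac d{d_P}\Big)^n\sum_\alpha\prod_p\omega_p^{-2|\alpha_p|}.
\]
Since $d_I=d_P\prod_{p\notin I}\omega_p^2$, this equals $(d/d_P)\,m_n$.
\end{proof}

The next estimate adapts the argument for Haagerup's inequality \cite{Haagerup}.

\begin{lemma}\label{lem:haagerup}
For $n\ge1$, we have $\|x\|^{2n}\le(n+1)^{4|P|}m_n$.
\end{lemma}

\begin{proof}
Let $y=\cdots x^*xx^*$ have $n$ factors, so that $y^*y=(xx^*)^n$. By Lemma \ref{lem:wick}, $y=\sum_wy_w\Psi(w)$, where each word has at most $n$ letters from each cluster. By Lemma \ref{lem:vacuum},
\[
\sum_w|y_w|^2=\|y\ket\one\|^2=\frac d{d_P}\,m_n.
\]

Read a word from right to left, starting from the down-set $P$, and let $\bar p$ remove the cluster $p$ and $p$ add it. Call the word a \emph{walk} if every step is possible and leads to a down-set. Whether a step is allowed depends only on its cluster and the adjacent ones, so this notion is well defined on $\M$. Right factors of walks are walks.

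The sequence of operators $c_u$ that makes up $y$ follows a walk. If $w$ is a walk and the step $u$ is allowed at its end, then both words produced by Lemma \ref{lem:wick} are walks with the same end as $uw$. By induction, $y_w=0$ unless $w$ is a walk. A walk $w''$ ending at $I$ has $\omega_{w''}^2=d_P/d_I\le d_P/d$.

Now group the terms of $y=\sum_{w',w''}y_{w'w''}\omega_{w''}\ell_{w'}\ell^*_{\overline{w''}}$ according to the degrees of $w'$ and $w''$. There are at most $(n+1)^{2|P|}$ groups. By (M4), within one group the isometries $\ell_{w'}$ have orthogonal ranges, so do the $\ell_{\overline{w''}}$, and the map $(w',w'')\mapsto w'w''$ is injective. The norm of a group is therefore at most the Hilbert--Schmidt norm of its matrix of coefficients. This is at most $\big(\frac{d_P}d\sum_w|y_w|^2\big)^{1/2}=m_n^{1/2}$. Hence $\|x\|^n=\|y\|\le(n+1)^{2|P|}m_n^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
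Let $k$ be the number of directed paths from $[\src]$ to $[\snk]$, and let $k_e\ge1$ be the number of those that use the oriented edge $e$. Multiply $D_e$ by $N^{k_e}$ on oriented edges, and by $N^{k+1}$ on edges inside a class. The dimension of each ordered cut is multiplied by $N^k$, and that of any other cut by at least $N^{k+1}$. So the numbers $m_n$ are unchanged, while $\delta\to0$ and $D\to\infty$ as $N\to\infty$.

By Proposition \ref{prop:moments}, $m_n$ is the limit of the $n$-th moment of the mean empirical law of the $d$ largest eigenvalues of $XX^*$. These laws are tight, and any limit point $\mu$ is a probability measure on $[0,\infty)$ with moments $m_n$. Lemmas \ref{lem:vacuum} and \ref{lem:haagerup} give $m_n^{1/n}\to\|x\|^2$. So $\mu$ has compact support and $L=\|x\|^2$.

Since $m_1=1$, we have $m_n\le L^{n-1}$. In particular $L\ge m_2=\sum_Id/d_I$, which is at least $1$ because the minimal cuts are ordered. The upper bound on $L$ follows from \eqref{eq:xcuts}.
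\end{proof}

\section{Asymptotic behaviour of high moments}\label{sec:high}

The goal of this section is an upper bound on $\|X\|$. We expand $X$ as a sum over cuts, discard the cuts that are not ordered, and show that the rest is controlled by $x$. We assume \eqref{eq:two}. We fix an integer $1\le n\le D/2$ and put $\eta:=1-n/D$.

\subsection{Truncated Fock space}

For each vertex $v$, take two bosonic Fock spaces over $\bigotimes_{e\ni v}\C^{D_e}$, with annihilation operators $a_v(\mathbf i_v)$ and $b_v(\mathbf i_v)$. In the vacuum $\Omega$, the operators $a_v^*(\mathbf i_v)+b_v(\mathbf i_v)$ have the same joint $*$-moments as the variables $g_v(\mathbf i_v)$.

Truncate each of the $2|V|$ Fock spaces to at most $n$ particles, and let $\F$ be their tensor product. From now on, $a_v$ and $b_v$ denote the compressions to $\F$. Let $X_n$ be obtained from \eqref{eq:X} by substituting $a_v^*+b_v$ for $g_v$. A product of at most $2n$ factors that leads from the vacuum back to the vacuum never has more than $n$ particles in one Fock space. Hence
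\begin{equation}\label{eq:trunc}
\E\Tr h(XX^*)=\sum_{\mathbf i_A}\bra{\mathbf i_A\otimes\Omega}\,h(X_nX_n^*)\,\ket{\mathbf i_A\otimes\Omega}
\end{equation}
for all polynomials $h$ of degree at most $n$.

Let $U\subseteq V$, and divide the edges leaving $U$ into \emph{inputs} and \emph{outputs}. Define
\[
R_U:=\Big(\prod_{e\text{ inside }U\text{ or output}}D_e\Big)^{-1/2}\sum_{\mathbf i}\ket{\mathbf i_{\rm out}}\bra{\mathbf i_{\rm in}}\otimes\prod_{v\in U}a_v^*(\mathbf i_v),
\]
where $\mathbf i$ runs over the indices of the edges that meet $U$. Let $R'_U$ be the same operator with $b$ in place of $a$. These operators are extended by the identity on all other tensor factors.

\begin{lemma}\label{lem:creation}
Let $\kappa$ be the number of connected components of $U$ that have no output. Then $\|R_U\|^2\le(1+n/D)^{|U|}n^\kappa$. If $\kappa=0$ and $\xi$ has fewer than $n$ particles in each Fock space on which $R_U$ acts, then $\|R_U\xi\|^2\ge\eta^{|U|}\|\xi\|^2$. The same bounds hold for $R'_U$.
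\end{lemma}

\begin{proof}
First let $U=\{v\}$, and let $D_{\rm out}$ be the total output dimension. The operator $R_U$ vanishes on the $n$-particle sector. On the sector with $k<n$ particles, the canonical commutation relations give
\[
R_U^*R_U=1+\frac1{D_{\rm out}}\sum_{l=1}^k\mathrm{Swap}_l,
\]
where $\mathrm{Swap}_l$ exchanges the input space with the input legs of the $l$-th particle. If $v$ has an output, then $D_{\rm out}\ge D$. If not, then $D_{\rm out}=1$. The bounds follow in both cases.

In general, choose a root in each component of $U$, at a vertex with an output if there is one. List the vertices by decreasing distance from their root. Declare each edge inside $U$ to be an output of its earlier end and an input of its later end. Then $R_U$ is the composition of the single-vertex operators in this order. Every vertex has an output, except for $\kappa$ of the roots.
\end{proof}

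\subsection{The expansion over cuts}

Choosing $b_v$ for $v\in S$ and $a_v^*$ for $v\notin S$, we obtain
\begin{equation}\label{eq:cuts}
X_n=\sum_{S\subseteq V}X_{n,S},\qquad X_{n,S}=\sqrt{\frac d{d(S)}}\ R_{V\setminus S}\,(R'_S)^*.
\end{equation}
The outputs of $V\setminus S$ are its edges to $\snk$, and the outputs of $S$ are its edges to $\src$. Call a connected component of $G_{A|B}\setminus\partial S$ \emph{floating} if it contains neither $\src$ nor $\snk$. Let $\kappa(S)$ be the number of floating components.

\begin{lemma}\label{lem:cuts}
If $\kappa(S)=0$, then $\|X_{n,S}\|\le C\sqrt{d/d(S)}$. If $\kappa(S)\ge1$, then $\|X_{n,S}\|\le Cn/D$. Both bounds also hold when $B=\varnothing$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:creation} gives $\|X_{n,S}\|^2\le C\,\Theta(S)$, where $\Theta(S):=n^{\kappa(S)}d/d(S)$. This settles the case $\kappa(S)=0$, in which $\Theta(S)\le1$.

Let $U$ be a floating component. By \eqref{eq:two}, it is left by $k\ge2$ edges, and they all lie in $\partial S$. Moving $U$ to the other side gives a cut $S'$ for which $\partial S'$ is $\partial S$ without these $k$ edges. So $d(S')\le D^{-k}d(S)$ and $\kappa(S')\ge\kappa(S)-k$, which gives $\Theta(S)\le(n/D)^k\Theta(S')$. By induction on $|\partial S|$ we have $\Theta(S')\le1$, and hence $\Theta(S)\le(n/D)^2$.
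\end{proof}

\subsection{The ordered cuts}

We place all ordered cuts in one Hilbert space,
\[
\mathcal K:=\bigotimes_{e\text{ oriented}}\big(\C\ket-\oplus\C^{D_e}\oplus\C\ket+\big)\otimes\F.
\]
The space $\bigotimes_{e\in\partial S_I}\C^{D_e}\otimes\F$ embeds in $\mathcal K$ as follows. The oriented edges inside $S_I\cup\{\src\}$ are in the state $\ket+$, and those inside its complement are in the state $\ket-$.

To each letter $u$ we associate an operator $T_u$ on $\mathcal K$.
\begin{itemize}
\item $T_p$ is $R_p$ with the outgoing edges of $p$ as outputs. It sends each incoming edge from $\C^{D_e}$ to $\ket+$, and each outgoing edge from $\ket-$ to $\C^{D_e}$.
\item $T_{\bar p}$ is $R'_p$ with the incoming edges of $p$ as outputs. It sends each outgoing edge from $\C^{D_e}$ to $\ket-$, and each incoming edge from $\ket+$ to $\C^{D_e}$.
\end{itemize}
Both vanish on all other summands. Let $J_u\ne\varnothing$ be the set of oriented edges at the cluster of $u$, and let $|u|$ be the number of vertices of that cluster. Two letters are independent exactly when their sets $J_u$ are disjoint. In that case the operators act on disjoint tensor factors. So $T_w$ is well defined for $w\in\M$. Lemma \ref{lem:creation} gives $\|T_u\|^2\le(1+n/D)^{|u|}\le\eta^{-|u|}$.

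Factoring \eqref{eq:cuts} class by class, we find
\begin{equation}\label{eq:main}
\sum_IX_{n,S_I}=R_{[\snk]\setminus\{\snk\}}\Big(\sum_I\sqrt{\frac d{d_I}}\ T_{w_{P\setminus I}}T^*_{\overline{w_I}}\Big)\big(R'_{[\src]\setminus\{\src\}}\big)^*,
\end{equation}
where the middle factor maps the space of $S_\varnothing$ to that of $S_P$. This factor has the same form as \eqref{eq:xcuts}. To compare the two, we first show that the ranges of the $T_u$ that share an edge are almost orthogonal.

\begin{lemma}\label{lem:proj}
There are orthogonal projections $\Pi_{u,e}$ on $\mathcal K$, for $e\in J_u$, such that:
\begin{enumerate}
\item $\Pi_{u,e}T_u=T_u$;
\item $\Pi_{u,e}$ commutes with $\Pi_{u',e'}$ if $e'\ne e$, and with $T_{u'}$ if $e\notin J_{u'}$;
\item $\sum_{u\,:\,e\in J_u}\Pi_{u,e}\le\eta^{-1}$ for every oriented edge $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ go from $v\in p$ to $v'\in q$. If $p=[\src]$ or $q=[\snk]$, the corresponding projections are omitted. Put $\Pi_{\bar p,e}=\ket-\bra-$ and $\Pi_{q,e}=\ket+\bra+$ on the factor $e$. Let $R=R_{\{v\}}$ and $R'=R'_{\{v'\}}$, each with $e$ as its only output. Let $\Pi_{p,e}$ be the range projection of $R$; it acts on $\C^{D_e}$ and on the Fock space of $a_v$, and vanishes on $\ket\pm$. Likewise, let $\Pi_{\bar q,e}$ be the range projection of $R'$.

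In $T_p$, the index of $e$ occurs only in the combination $\sum_i\ket i\otimes a_v^*(i,\mathbf j)$, where $\mathbf j$ collects the other indices at $v$. So $\Pi_{p,e}T_p=T_p$, and similarly for $\bar q$. The other cases of (1) hold by definition.

In (2), the operators act on disjoint tensor factors, except when two projections involve the same Fock space. On the $k$-particle sector, $RR^*=\sum_{l=1}^k\Omega_{e,l}$. Here $\Omega_{e,l}$ projects on the maximally entangled vector of $\C^{D_e}$ and the leg $e$ of the $l$-th particle. These sums commute for different edges, and hence so do their range projections.

For (3), the four projections are mutually orthogonal, except for the pair $\Pi_{p,e}$, $\Pi_{\bar q,e}$. Since $a_v$ commutes with $b_{v'}^*$,
\[
R^*R'=\frac1{D_e}\Big(\sum_{i,\mathbf j'}\bra{i,\mathbf j'}\otimes b^*_{v'}(i,\mathbf j')\Big)\Big(\sum_{i,\mathbf j}\ket{i,\mathbf j}\otimes a_v(i,\mathbf j)\Big).
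\]
Each bracket has norm at most $\sqrt n$, by Lemma \ref{lem:creation} with no output. By the same lemma, $R$ and $R'$ are bounded below by $\sqrt\eta$ on the orthogonal complements of their kernels. Hence
\[
\|\Pi_{p,e}+\Pi_{\bar q,e}\|\le1+\|\Pi_{p,e}\Pi_{\bar q,e}\|\le1+\frac n{D\eta}=\eta^{-1}.\qedhere
\]
\end{proof}

Put $W_u:=\eta^{(|u|+|J_u|)/2}\,T_u$, and extend this multiplicatively to words. A \emph{clique} is a set $K$ of pairwise independent letters, possibly empty. We identify it with the product of its letters.

\begin{lemma}\label{lem:positive}
The operator $\Delta:=\sum_{K\text{ clique}}(-1)^{|K|}W_KW_K^*$ is positive semidefinite.
\end{lemma}

\begin{proof}
For each oriented edge $e$, set $M_e(u)=\eta\Pi_{u,e}$ when $e\in J_u$, and $M_e(0)=1-\sum_uM_e(u)$. By Lemma \ref{lem:proj}, these operators are positive and add up to $1$, and those attached to different edges commute.

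Let $\varphi$ choose one outcome $\varphi(e)$ for each edge. Put
\[
M(\varphi)=\prod_eM_e(\varphi(e))\ge0,\qquad K(\varphi)=\{u:\varphi(e)=u\text{ for all }e\in J_u\}.
\]
The set $K(\varphi)$ is a clique. Let $Q_u=\eta^{|u|}T_uT_u^*$, so that $0\le Q_u\le1$. The operators $Q_u$ with $u\in K(\varphi)$ commute with one another. They also commute with every factor of $M(\varphi)$, by part (1) of Lemma \ref{lem:proj} if $e\in J_u$ and by part (2) otherwise. Therefore
\[
0\le\sum_\varphi M(\varphi)\prod_{u\in K(\varphi)}(1-Q_u)
=\sum_{K\text{ clique}}(-1)^{|K|}\Big(\sum_{\varphi\,:\,K(\varphi)\supseteq K}M(\varphi)\Big)\prod_{u\in K}Q_u.
\]
The inner sum equals $\prod_{u\in K}\prod_{e\in J_u}\eta\Pi_{u,e}$, and $\Pi_{u,e}Q_u=Q_u$. So the term indexed by $K$ is $(-1)^{|K|}\prod_{u\in K}\eta^{|J_u|}Q_u=(-1)^{|K|}W_KW_K^*$.
\end{proof}

\begin{proposition}\label{prop:norm}
For $1\le n\le D/2$, we have $\|X_n\|\le\|x\|+C(\delta+n/D)$.
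\end{proposition}

\begin{proof}
Following \cite{Popescu,Li17}, define the Poisson kernel
\[
\Gamma:\mathcal K\to\ell^2(\M)\otimes\mathcal K,\qquad\Gamma\xi=\sum_{w\in\M}\ket w\otimes\Delta^{1/2}W_w^*\xi.
\]
The sum is finite, since $W_w=0$ as soon as a letter occurs more than $n$ times. By (M1) and (M3),
\[
\Gamma^*\Gamma=\sum_{w,K}(-1)^{|K|}W_{wK}W_{wK}^*=\sum_{z\in\M}W_zW_z^*\sum_{K\subseteq\{\text{last letters of }z\}}(-1)^{|K|}=1.
\]
We also have $(\ell_u^*\otimes1)\Gamma=\Gamma W_u^*$, because $W_{uw}^*=W_w^*W_u^*$. It follows that
\[
W_wW_{w'}^*=\Gamma^*(\ell_w\ell_{w'}^*\otimes1)\Gamma\qquad(w,w'\in\M).
\]

Each term of \eqref{eq:xcuts} contains exactly one letter from each cluster. The middle factor in \eqref{eq:main} is therefore a restriction of
\[
\prod_{p\in P}\eta^{-(|p|+|J_p|)/2}\ \Gamma^*(x\otimes1)\Gamma,
\]
and its norm is at most $(1+Cn/D)\|x\|$. The classes $[\src]$ and $[\snk]$ are connected, so the two outer factors have norm at most $1+Cn/D$ by Lemma \ref{lem:creation}. By Lemma \ref{lem:cuts}, the cuts that are not ordered contribute at most $C(\delta+n/D)$. Finally, $\|x\|\le2^{|V|}$.
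\end{proof}

\subsection{Upper deviations of the norm}

We write $\|\cdot\|_{L^j}$ for the $L^j$ norm of a random variable.

\begin{proposition}\label{prop:upper}
For every integer $j$ with $\log d\le j\le D/16$,
\[
\big\|(\|X\|-\|x\|)_+\big\|_{L^j}\le C\big(\delta+(j/D)^{2/3}\big).
\]
\end{proposition}

\begin{proof}
Let $k=\lceil j^{2/3}D^{1/3}\rceil\ge j$ and $n=k+1\le3j^{2/3}D^{1/3}\le D/2$. Let $M$ be the upper bound on $\|X_n\|$ from Proposition \ref{prop:norm}. Then $1\le M\le C$.

Let $\mathsf T_k$ be the Chebyshev polynomial of the first kind. The function $h(t)=t\,\mathsf T_k(\sqrt t/M)^2$ is a polynomial of degree $n$. It is non-negative on $[0,\infty)$ and satisfies $h(t)\le t$ on $[0,M^2]$. Applying \eqref{eq:trunc} to $h$ and to the identity function, we get
\[
\E\,h(\|X\|^2)\le\E\Tr h(XX^*)\le\E\Tr XX^*=d.
\]
For $y\ge0$ we have
\[
\mathsf T_k(1+y)\ge\tfrac12(1+\sqrt y)^k\ge\tfrac12\binom kjy^{j/2}\ge\tfrac12\Big(\frac kj\Big)^jy^{j/2}.
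\]
Hence $\|(\|X\|/M-1)_+\|_{L^j}\le(4d)^{1/j}(j/k)^2\le C(j/D)^{2/3}$. It remains to note that $M-\|x\|\le C(\delta+(j/D)^{2/3})$.
\end{proof}

\section{Examples}\label{sec:examples}

We illustrate Theorem \ref{thm:B} before completing its proof. All estimates in this section hold with probability at least $1-1/d$, provided that $\log d\le D/C$.

\subsection{Single vertex network}

Take one vertex with one half-edge of dimension $D$ on each side. Then $L=4$ and $\delta=0$. It is known that $D^{2/3}(D\lambda_{\max}(\rho_A)-4)$ has a non-degenerate Tracy--Widom limit \cite{Johansson,Nechita}. So the exponent $2/3$ cannot be increased.

Now put two half-edges in $A$ and one in $B$, all of dimension $D$. The min-cut ordering has $P=\varnothing$, $L=1$ and $\delta=D^{-1/2}$. We may instead make the vertex a cluster. Then $\delta=0$, the measure $\mu$ is a Marchenko--Pastur law, and Theorem \ref{thm:B} gives
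\[
D\lambda_{\max}(\rho_A)=(1+D^{-1/2})^2+O\big((\log D/D)^{2/3}\big).
\]
So the term $\delta$ is needed for the min-cut ordering. The example also shows that a finer ordering can capture the correction of order $D^{-1/2}$.

\subsection{Two competing cuts}

Suppose that an ordering has a single cluster, with any internal structure. Then $\mu$ is again a Marchenko--Pastur law, and
\[
\lambda_{\max}(\rho_A)=\big(d_\varnothing^{-1/2}+d_P^{-1/2}\big)^2\Big(1+O\big(\delta+(\log d/D)^{2/3}\big)\Big).
\]
The estimate is uniform in the ratio $d_P/d_\varnothing$. It therefore describes the whole transition from one minimal cut to the other.

\subsection{2D lattice}

Take a rectangle of $\mathbb Z^2$ with $H$ rows and $k$ columns and equal bond dimensions. Attach one half-edge of $B$ to each vertex of the first column, and one of $A$ to each vertex of the last. The clusters are the columns, and $\mu$ is the Fuss--Catalan law of order $k$ \cite{FLN}. Hence
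\[
S_\infty(\rho_A)=H\log D-\log\frac{(k+1)^{k+1}}{k^k}+O(D^{-1/2}).
\]
If $H\ge3$ and each column is closed into a cycle, then all degrees equal $4$. The error then improves to $O((\log D/D)^{2/3})$.

\subsection{A network that is not series-parallel}

Take $V=\{1,2,3,4\}$ with edges $13$, $23$, $24$ and equal bond dimensions. Let $B$ have one half-edge at $1$ and two at $2$, and let $A$ have two half-edges at $3$ and one at $4$. The maximal flow is $3$, and $P$ is the N-shaped poset, which has eight down-sets. Here $x=c_4c_3c_2c_1$, and the commuting pairs are $(c_1,c_2)$, $(c_1,c_4)$ and $(c_3,c_4)$. All degrees are even, so
\[
D^3\lambda_{\max}(\rho_A)=\|c_4c_3c_2c_1\|^2+O\big((\log D/D)^{2/3}\big),\qquad8\le\|c_4c_3c_2c_1\|^2\le64.
\]

\section{Results for normalized tensor network states}\label{sec:normalized}

We now prove Theorems \ref{thm:B} and \ref{thm:C}. By Lemma \ref{lem:dangling}, we assume \eqref{eq:two}.

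\subsection{Concentration}

The normalization fluctuates on a smaller scale than $D^{-2/3}$.

\begin{proposition}\label{prop:Z}
For every even integer $2\le j\le D/4$, we have $\|Z-1\|_{L^j}\le Cj/D$.
\end{proposition}

\begin{proof}
Attach all half-edges to the sink. The minimal cut dimension of this network is $1$. Its matrix \eqref{eq:X} is a column vector $\psi$, and $\psi^*\psi=Z$.

Take $n=j+1$. Every non-empty cut of this network has a floating component. By \eqref{eq:cuts} and Lemma \ref{lem:cuts}, $\|\psi_n-R_V\|\le Cn/D$. By Lemma \ref{lem:creation}, $\|R_V\xi\|^2=(1+O(n/D))\|\xi\|^2$ on the subspace with at most $j$ particles in each Fock space. The compression of $\psi^*\psi-1$ to that subspace thus has norm at most $Cj/D$. The vacuum expectation of $(\psi^*\psi-1)^j$ involves only that subspace, and so $\E(Z-1)^j\le(Cj/D)^j$.
\end{proof}

For the lower bound on $\|X\|$, we turn an event of small probability into one of high probability. Let $\zeta$ be a standard real Gaussian variable, with distribution function $\Phi$, and let $\bar\Phi=1-\Phi$. Ehrhard's inequality \cite{Ehrhard} states that, for non-empty closed convex sets $K_0,K_1$, a standard Gaussian vector $g$ and $0\le\theta\le1$,
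\[
\Phi^{-1}\big(\Prob(g\in(1-\theta)K_0+\theta K_1)\big)\ge(1-\theta)\Phi^{-1}\big(\Prob(g\in K_0)\big)+\theta\,\Phi^{-1}\big(\Prob(g\in K_1)\big).
\]
Let $\varphi$ be a finite convex function, and put $\chi(z)=\min\{t:\Prob(\varphi(g)\le t)\ge\Phi(z)\}$. Then $\chi$ is non-decreasing, and $\chi(\zeta)$ has the law of $\varphi(g)$. Ehrhard's inequality, applied to the sublevel sets of $\varphi$, shows that $\chi$ is convex on $\R$. In particular, $\chi$ is continuous.

\begin{lemma}\label{lem:ehrhard}
Let $g_1,\dots,g_k$ be independent standard Gaussian vectors. Let $f=f(g_1,\dots,g_k)$ be continuous, of polynomial growth, and convex in each $g_i$ separately. Suppose that, for some $a\in\R$ and $\epsilon,z>0$,
\[
\Prob(f\ge a-\epsilon)>2k\bar\Phi(z)\qquad\text{and}\qquad\E(f-a)_+\le\epsilon\,\bar\Phi(2z)^2.
\]
Then $\Prob(f<a-2\cdot16^k\epsilon)\le2k\bar\Phi(2z)$.
\end{lemma}

\begin{proof}
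Put $\theta=\bar\Phi(2z)$ and $b=a+\epsilon$. Write $\E_i$ and $\Prob_i$ for integration over $g_i$ alone. Let $f_0=f$ and $f_i=\E_if_{i-1}$. Each $f_i$ is separately convex, and $f_k=\E f$. For fixed $g_{i+1},\dots,g_k$, let $\chi_i$ be the convex function associated as above with $g_i\mapsto f_{i-1}$.

By Jensen's inequality, $\E(f_{i-1}-a)_+\le\epsilon\theta^2$. By Markov's inequality, the event
\[
\mathcal G_i=\{\E_i(f_{i-1}-a)_+\le\epsilon\theta\}
\]
has probability at least $1-\theta$. On $\mathcal G_i$ we have $\Prob_i(f_{i-1}>b)\le\theta$, that is, $\chi_i(2z)\le b$.

\emph{The mean.} Let $r_i=\Prob(f_i\ge b-2^{i+1}\epsilon)$, so that $r_0>2k\bar\Phi(z)$. With probability at least $r_{i-1}-\bar\Phi(z)$, we have $\Prob_i(f_{i-1}\ge b-2^i\epsilon)\ge\bar\Phi(z)$, and then $\chi_i(z)\ge b-2^i\epsilon$. If $\mathcal G_i$ also holds, convexity gives
\[
f_i=\E\chi_i(\zeta)\ge\chi_i(0)\ge2\chi_i(z)-\chi_i(2z)\ge b-2^{i+1}\epsilon.
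\]
Hence $r_i\ge r_{i-1}-2\bar\Phi(z)$, and so $r_k>0$. Since $f_k$ is constant, $f_k\ge b-2^{k+1}\epsilon$.

\emph{The lower tail.} Let $y\ge\epsilon$. On $\mathcal G_i\cap\{f_i\ge b-y\}$ we have
\[
\tfrac12\big(b-\chi_i(0)\big)\le\E_i(b-f_{i-1})_+=b-f_i+\E_i(f_{i-1}-b)_+\le2y.
\]
Therefore $\chi_i(-2z)\ge2\chi_i(0)-\chi_i(2z)\ge b-8y$, and $\Prob_i(f_{i-1}<b-8y)\le\theta$ on this event. This shows that
\[
\Prob(f_{i-1}<b-8y)\le\Prob(f_i<b-y)+2\theta.
\]
We iterate this from $i=k$ down to $i=1$, starting with $y=2^{k+1}\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Put $f=\|X\|$, $Y=(f-\|x\|)_+$ and $\epsilon=\delta+(\beta/D)^{2/3}\le2$. Recall that $D\le d\le e^\beta$ and $1\le\|x\|\le C$. Taking the constant in the theorem large, we may assume that $\beta/D$ is as small as we wish. In particular $D$ is large and $\beta\ge2$. By Proposition \ref{prop:upper} and the monotonicity of $L^j$ norms,
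\begin{equation}\label{eq:Y}
\|Y\|_{L^j}\le C\epsilon\max(1,j/\beta)^{2/3}\qquad\text{for integers }1\le j\le D/16.
\end{equation}
All orders $j$ used below are at most $C\beta^{1/3}D^{2/3}$, and so lie in this range.

\emph{Step 1: the norm is close to $\|x\|$ with probability at least $e^{-C\beta}$.} Let $r=\lceil\beta/\epsilon\rceil$. By the rank bound, Proposition \ref{prop:moments} and Lemma \ref{lem:haagerup},
\[
\E f^{2r}\ge\frac1d\,\E\Tr(XX^*)^r\ge m_r\ge(r+1)^{-4|P|}\|x\|^{2r}\ge e^{-C\beta}\|x\|^{2r}.
\]
In the other direction, $f\le\|x\|(1+Y)$. We use \eqref{eq:Y}, the bound $r\epsilon\le2\beta$, and the elementary inequalities $\binom{4r}j\le(4er/j)^j$ and $(y/j)^j\le e^y$. For $1\le j\le4r$ they give
\[
\binom{4r}j\E Y^j\le\Big(C\max\big(\beta/j,(\beta/j)^{1/3}\big)\Big)^j\le e^{C\beta}.
\]
As $4r+1\le D\le e^\beta$, summing over $j$ yields $\E f^{4r}\le e^{C\beta}\|x\|^{4r}$.

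By the Paley--Zygmund inequality, $f^{2r}\ge\frac12\E f^{2r}$ with probability at least $e^{-C\beta}$. On this event, $f\ge\|x\|e^{-C\beta/r}\ge\|x\|-C\epsilon$. So there is $C_1\ge2$ such that
\begin{equation}\label{eq:rare}
\Prob(f\ge\|x\|-C_1\epsilon)\ge e^{-C_1\beta}.
\end{equation}

\emph{Step 2: the lower tail.} Choose $z=C_2\sqrt\beta$ with $2|V|\bar\Phi(z)<e^{-C_1\beta}$. Choose $j=\lceil C_3\beta\rceil$ with $e^{-j}\le\bar\Phi(2z)^2$. By \eqref{eq:Y}, there is $C_4$ such that $\|Y\|_{L^j}\le C_4\epsilon/e$. For $a=\|x\|+C_4\epsilon$, we get
\[
\Prob(f>a)\le e^{-j}\le e^{-C_1\beta},\qquad
\E(f-a)_+\le\frac{\E Y^j}{(C_4\epsilon)^{j-1}}\le C_4\epsilon\,\bar\Phi(2z)^2.
\]
The matrix $X$ is linear in each tensor $g_v$, so $f$ is separately convex. In view of \eqref{eq:rare}, Lemma \ref{lem:ehrhard} applies with $k=|V|$ and with $(C_1+C_4)\epsilon$ in place of $\epsilon$. It gives $\Prob(f<\|x\|-C\epsilon)\le e^{-C_1\beta}$. Thus $|f-\|x\||\le C\epsilon$ outside an event of probability at most $2e^{-2\beta}$.

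\emph{Step 3: normalization.} Apply Proposition \ref{prop:Z} with $j=2\lceil\beta\rceil$. By Markov's inequality, $|Z-1|\le C\beta/D\le1/2$ outside an event of probability at most $e^{-2\beta}$. Since $d\lambda_{\max}(\rho_A)=f^2/Z$ and $L=\|x\|^2$, we obtain $|d\lambda_{\max}(\rho_A)-L|\le C\epsilon$ with probability at least $1-3e^{-2\beta}\ge1-e^{-\beta}$.
\end{proof}

\subsection{Entanglement entropy}

Let $\nu$ be the empirical law of the $d$ largest eigenvalues of $d\rho_A$. It has mean one, and
\[
S_q(\rho_A)=\log d-h_q(\nu)\qquad(0<q\le\infty).
\]

\begin{lemma}\label{lem:weak}
Along any sequence with $\delta\to0$ and $(\log d)/D\to0$, we have $\int t^n\,\mathrm d\nu-m_n\to0$ in probability for each $n\ge1$.
\end{lemma}

\begin{proof}
Note that $D\to\infty$, since $d\ge D$. Let $N_n=(\frac1d\Tr(XX^*)^n)^{1/2n}$. This is a norm of $X$, and $N_n\le\|X\|$. Fix all tensors except $g_v$, and let $\sigma_v$ be the maximum of $N_n$ over unit vectors $g_v$. It is the Lipschitz constant of $N_n$ in $g_v$.

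By duality, $N_n$ dominates the modulus of a linear functional of $g_v$ of norm $\sigma_v$. Hence $j!\,\E\sigma_v^{2j}\le\E\|X\|^{2j}$. For $j=\lfloor D/32\rfloor$, the right side is at most $C^j$ by Proposition \ref{prop:upper}. So $\E\sigma_v^2\le C/D$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}N_n\le C/D$.

The variables $N_n$ are also bounded in each fixed $L^j$ along the sequence. Thus $N_n^{2n}-\E N_n^{2n}\to0$ in probability. We conclude by Propositions \ref{prop:moments} and \ref{prop:Z}, since $\int t^n\,\mathrm d\nu=N_n^{2n}/Z^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
We always have $1\le d\lambda_{\max}(\rho_A)\le d$ and $1\le L\le C$. The logarithm is $1$-Lipschitz on $[1,\infty)$. Apply Theorem \ref{thm:B} with $\beta=2\log d$. The exceptional event contributes at most $Cd^{-2}\log d\le C/D$ to the expectation. This proves the first statement.

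For the second, it is enough to find a subsequence of any given sequence along which the convergence holds. The measures $\mu$ are supported in $[0,4^{|V|}]$. So we may assume that $\mu\to\mu_\infty$ weakly and that $L\to L_\infty$. The inequalities $m_n\le L^{n-1}$ and $L^n\le(n+1)^{4|V|}m_n$ pass to the limit, and they show that $L_\infty=\max\supp\mu_\infty$. Hence $h_q(\mu)\to h_q(\mu_\infty)$ for every $q\in(0,\infty]$.

By Theorem \ref{thm:B}, $\max\supp\nu\to L_\infty$ in probability. Together with Lemma \ref{lem:weak} and polynomial approximation, this gives $h_q(\nu)\to h_q(\mu_\infty)$ in probability for every $q\in(0,\infty]$.

The quantity $h_q(\nu)$ is the R\'enyi divergence of $t\,\mathrm d\nu$ from $\nu$. It is therefore non-negative, non-decreasing in $q$ and continuous on $(0,\infty]$, and the same holds for $\mu$ and $\mu_\infty$. Choose a finite grid of $[q_0,\infty]$ on which $h_q(\mu_\infty)$ has small increments. Convergence on the grid and monotonicity give
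\[
\sup_{q_0\le q\le\infty}|h_q(\nu)-h_q(\mu)|\longrightarrow0\qquad\text{in probability}.
\]
This supremum is at most $\log L+|h_\infty(\nu)-\log L|$, which is uniformly integrable by the first statement. The convergence therefore holds in expectation.
\end{proof}

\section{Conclusion}

For a fixed connected Gaussian tensor network with $\log d\le D/C$, we have located the largest eigenvalue of the reduced state up to a relative error $O(\delta+(\log d/D)^{2/3})$, uniformly in the bond dimensions. The centering is the squared norm of an explicit operator built from a maximal flow. When $\log d=o(D)$, the same operator gives the finite corrections to the R\'enyi entropies of all positive orders.

Several questions remain open here. We do not identify the law of the fluctuations, and we do not know whether the logarithm can be removed for every graph. For finite R\'enyi orders, Theorem \ref{thm:C} gives no rate. Our constants grow exponentially with the number of vertices, so the results do not cover large graphs at fixed bond dimension.

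\appendix

\section{Basics of partially commuting words}\label{app}

We recall the facts about $\M$ used above. They are standard and go back to \cite{CF}.

For a letter $u$, let $J_u$ be the set of oriented edges at its cluster. This set is non-empty, and two letters are independent exactly when their sets are disjoint. For an oriented edge $e$, let $\pi_e(w)$ be the ordinary word obtained from $w$ by keeping only the letters $u$ with $e\in J_u$. It does not depend on the representative of $w\in\M$. We call $u$ a \emph{first letter} of $w$ if $w=uw_1$ in $\M$, and we define \emph{last letters} in the same way. The \emph{degree} of $w$ records, for each cluster $p$, the total number of letters $p$ and $\bar p$ in $w$.

\begin{itemize}
\item[(M1)] An element of $\M$ is determined by its projections $\pi_e$. In particular, $\M$ is cancellative.
\item[(M2)] A letter $u$ is a first letter of $w$ exactly when it begins $\pi_e(w)$ for every $e\in J_u$. Hence $u$ is a first letter of $w'w''$ in exactly two mutually exclusive cases: it is a first letter of $w'$, or it is independent of all letters of $w'$ and is a first letter of $w''$.
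\item[(M3)] The last letters of $w$ are pairwise independent. A product of pairwise independent letters is a right factor of $w$ exactly when each of them is a last letter of $w$.
\item[(M4)] If $w_1z_1=w_2z_2$ and $w_1,w_2$ have the same degree, then $w_1=w_2$ and $z_1=z_2$.
\end{itemize}

Indeed, a letter can be moved to the front of a word exactly when its first occurrence is preceded only by letters independent of it. This gives (M2), and the mirror statement gives (M3). Fact (M1) follows from (M2) by removing a common first letter and using induction on the length. In (M4), the words $\pi_e(w_1)$ and $\pi_e(w_2)$ are prefixes of equal length of the same word. They are therefore equal, and (M1) applies.

\end{document}
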